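# Which Nash equilibria can migration stabilize? A spectral criterion for replicator dynamics on dynamic community networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equilibria of a population game can be stabilized by community structure and migration. The model is that of Govaert, Zino and Tegling: players imitate one another across communities and move between them at rates that do not depend on their actions. For positive $C^1$ rewards, a rest point is exponentially stable on some dynamic community network if and only if the Jacobian of the well-mixed replicator equation has no eigenvalue in $[0,\infty)$. Necessity holds for any number of communities and any environmental feedback. Two communities with time-periodic migration always suffice. Symmetric interactions do not, and neither do constant movement rates with a bounded number of communities.

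For matrix games the criterion also has a global form. Take $\delta>0$ and a compact family of positive matrices, each having a unique Nash equilibrium that meets the criterion and no two rows that differ by a constant. Then a single periodic network makes the equilibrium of every game in the family attract all but a fraction $\delta$ of the initial population states. In contrast, in an open set of four-action games, almost no solution converges to a Nash equilibrium under any periodic, strongly connected migration.

## I. Introduction

The replicator equation is the standard model of learning by imitation. In a well-mixed population it converges in potential games and in strictly stable games, but it can fail to approach a Nash equilibrium even when there is only one [1], [2]. Rock–paper–scissors games and hypercycles are classical examples.

Como, Fagnani and Zino [3] placed imitation dynamics on a fixed network of communities and proved convergence for potential games on undirected networks. Govaert, Zino and Tegling [4] let the players migrate on the time scale on which they learn. For two-action matrix games and symmetric interactions, they showed that evolutionarily stable states remain stable under migration. They asked about larger action sets, and for a characterization of stability that explains the role of symmetry.

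In these convergence theorems the network preserves the well-mixed prediction. They leave open how far dynamic communities can change it. In particular, can migration that ignores actions lead imitators to an equilibrium that they would otherwise miss? We give an exact answer. Let $J$ be the Jacobian of the well-mixed replicator equation at a rest point of a game with positive $C^1$ rewards.

1. If $J$ has an eigenvalue in $[0,\infty)$, no network and no migration feedback make the rest point exponentially stable (Theorem 1).
2. Otherwise, two communities with periodic migration do so, however many unstable eigenvalues $J$ has (Theorem 2). This requires asymmetric interactions, and no bounded number of communities achieves it with constant rates (Proposition 1).
3. For a compact family of positive matrix games with unique equilibria that meet this criterion, and with no two rows differing by a constant, one periodic network gives convergence from all but an arbitrarily small fraction of initial population states (Theorem 3). Its rates depend neither on the state nor on which game of the family is played. For generic games with several equilibria, a condition on best responses allows a prescribed equilibrium meeting the criterion to be selected (Theorem 4).

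The closest earlier result is due to Masuda [5], who showed that two fixed groups with different adaptation rates stabilize symmetric rock–paper–scissors games that are nearly zero-sum. Other stabilization results change the learning rule. They add anticipation [6], use auxiliary states to stabilize a given equilibrium locally [7], or design an adjustment dynamic for a given equilibrium of index $+1$ [8]. A positive real eigenvalue appears in [9] as an obstruction for a class of replicator dynamics with linearly filtered payoffs. Here the players keep the memoryless rule of [3], [4], and only their contacts and movements are chosen.

Several ideas in the proofs come from elsewhere. Averaging with a stored state to damp rotation is the principle of the Lookahead method [10]. Lemma 2 rests on a semigroup analogue of approximation by polynomials with nonnegative coefficients [11]. Lemma 4 combines the rule that satisfied players keep their actions [12], [13] with the concatenation argument for synchronizing automata [14].

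Section II recalls the model, Section III contains the results and their proofs, Section IV treats examples, and Section V lists what remains open.

*Notation:* For vectors and system states, $\|\cdot\|$ is the sum of the absolute values of the entries. For linear maps it is the induced norm. Derivatives are taken along the affine hull of the domain. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$-th unit vector. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if all its eigenvalues have negative real part.

## II. Model

### A. Population game

The action set is $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. The population state $y$ lies in the unit simplex $\mathcal Y$, and action $i$ earns $r_i(y)$.

**Assumption 1.** The map $r$ is $C^1$ near $\mathcal Y$ and has positive entries on $\mathcal Y$.

A *matrix game* has $r(y)=Ay$, where $A$ has positive entries. A *Nash equilibrium* is a state whose support consists of best responses. The well-mixed replicator equation is
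$$\dot y=F(y):=y\circ r(y)-y\,(y\cdot r(y)).\tag{1}$$
At a rest point $y^*$ of (1), all actions in the support $\mathcal S$ of $y^*$ earn the same reward $r^*>0$. Let $J=DF(y^*)$, acting on $\mathcal T=\{z:\mathbf 1^\top z=0\}$. Let $\mathcal T_{\mathcal S}\subseteq\mathcal T$ consist of the vectors supported in $\mathcal S$. Differentiation gives
$$\begin{aligned}Jz&=y^*\circ Dr(y^*)z-y^*\,(y^*\cdot Dr(y^*)z)&&(z\in\mathcal T_{\mathcal S}),\\ (Jz)_j&=(r_j(y^*)-r^*)\,z_j&&(z\in\mathcal T,\ j\notin\mathcal S).\end{aligned}\tag{2}$$
So the eigenvalues of $J$ are those of $J|_{\mathcal T_{\mathcal S}}$ together with the numbers $r_j(y^*)-r^*$ for $j\notin\mathcal S$.

**Definition 1.** The rest point $y^*$ satisfies the *spectral condition* if $J$ has no eigenvalue in $[0,\infty)$.

By (2), such a rest point is a Nash equilibrium. Nonreal eigenvalues in the right half-plane are allowed.

### B. Community network

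Let $\mathcal H$ be a finite set of communities. The system state $x$ is a nonnegative $\mathcal A\times\mathcal H$ matrix whose entries sum to one, and $\mathcal X$ is the set of such matrices. Column $x_h$ describes community $h$. Its density is $\eta_h=\mathbf 1^\top x_h$ and, when $\eta_h>0$, its *composition* is $p_h=x_h/\eta_h$. The population state is $y=x\mathbf 1$. The weight $W_{hk}\ge0$ measures how intensely the players in $h$ observe those in $k$.

**Assumption 2.** The matrix $W$ is irreducible and has a positive diagonal.

### C. Evolutionary dynamics and flow process

Players move from $h$ to $k$ at a rate $\nu_{hk}\ge0$ that is the same for all actions. In the notation of [4], $\nu_{hk}=\lambda_{hk}\phi_{hk}$. The coupled system of [4] is
$$\dot x_h=\sum_k(\nu_{kh}x_k-\nu_{hk}x_h)+\sum_kW_{hk}\big[\eta_h\,x_k\circ r(y)-x_h\,(x_k\cdot r(y))\big].\tag{3}$$
Only the first sum changes $\eta$, and only the second changes $y$. If all densities are positive, the compositions obey
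$$\dot p_h=\sum_k\frac{\eta_k\nu_{kh}}{\eta_h}(p_k-p_h)+\sum_kW_{hk}\eta_k\big[p_k\circ r(y)-p_h\,(p_k\cdot r(y))\big].\tag{4}$$

A *dynamic community network* consists of $\mathcal H$, a matrix $W$ satisfying Assumption 2, and a rule that generates the rates. The rule may use time, the state, its history and auxiliary variables. We require only that every initial state has a solution on $[0,\infty)$ along which the rates are locally integrable.

The network is *seasonal* if the rates are continuous functions of time alone with a common period, and the links whose rates are not identically zero form a strongly connected graph. Assumption 1 holds throughout, and solutions start at time $0$.

### D. Stability

The densities need not converge, so we measure deviations from a rest point by
$$\Delta(x)=\|x-y^*\eta^\top\|\ \ge\ \|y-y^*\|.$$
The set $\{\Delta=0\}$ is invariant under (3).

**Definition 2.** The rest point $y^*$ is *exponentially stable* on a network if there are $C,c,\rho>0$ such that $\Delta(x(t))\le Ce^{-ct}\Delta(x(0))$ whenever $\Delta(x(0))\le\rho$. It *attracts* a solution if $\Delta(x(t))\to0$.

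## III. Results

### A. An obstruction on every network

**Theorem 1.** *Let $y^*$ be a rest point whose Jacobian has a real eigenvalue $\mu\ge0$.*

1. *There is no dynamic community network on which $y^*$ is exponentially stable.*
2. *If $\mu>0$, then on every seasonal network the initial states for which $y(t)\to y^*$ form a Lebesgue null set in $\mathcal X$.*

*Proof.* Consider a solution with positive initial densities. They stay positive, so (4) applies. Put $E=\max_h\|p_h-y^*\|$ and $d=W\eta$.

The first sum in (4) generates stochastic transition matrices, which do not increase $E$. The second sum has norm at most $C_0E$, where $C_0$ depends only on $r$ and $W$. Gronwall's inequality gives
$$E(t)\le e^{C_0t}E(0),\tag{5}$$
whatever the rates are.

We next find a linear functional $\ell$ and a feasible direction $v$ with $\ell(v)=1$ that have the following property. Along solutions starting at $(y^*+sv)\eta^\top$ with small $s>0$, the quantities $u_h=\ell(p_h-y^*)$ satisfy
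$$\dot u=Z(t)u+o(E),\qquad Z(t)\text{ Metzler},\qquad Z(t)\mathbf 1=\mu\,d(t),\tag{6}$$
with an error that is uniform in the rates.

Suppose first that $\mu$ is an eigenvalue of $J|_{\mathcal T_{\mathcal S}}$. Let $\ell$ be a real left eigenvector and choose $v\in\mathcal T_{\mathcal S}$ with $\ell(v)=1$. All compositions remain supported in $\mathcal S$, so (2) gives
$$p_k\circ r(y)-p_h(p_k\cdot r(y))=r^*(p_k-p_h)+J(y-y^*)+o(E).\tag{7}$$
Hence (6) holds with
$$Z=Z_0+\mu\,d\eta^\top,\tag{8}$$
where $Z_0$ is Metzler, has zero row sums and does not depend on $\mu$.

Otherwise $\mu=r_j(y^*)-r^*$ for some $j\notin\mathcal S$. Take $\ell(z)=z_j$ and $v=e_j-y^*$. The $j$-th entry of the bracket in (4) is $r_j(y^*)u_k-r^*u_h+O(E^2)$, which again gives (6).

*Part 1.* The transition matrices of $Z$ are nonnegative. Over time intervals of length at most $T$, their row sums lie between $1$ and $\exp(\mu T\max W_{hk})$. Since $u(0)=s\mathbf 1$, equations (5) and (6) imply, for every fixed $T$,
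$$\ell(y(T)-y^*)=\eta(T)\cdot u(T)\ge s-o(s).$$
Exponential stability would bound the left side by $Ce^{-cT}\|\ell\|\|v\|s$. Taking $T$ large and then $s$ small gives a contradiction.

*Part 2.* The densities obey a linear periodic equation whose period matrix is primitive. They therefore approach a unique positive periodic solution $\eta^*(t)$.

Suppose that $y(t)\to y^*$. The actions outside $\mathcal S$ then disappear from every community, so the bracket in (4) is $r^*(p_k-p_h)+o(1)$. Thus (4) is a consensus system with a vanishing input. For large $t$ its weights are bounded above, and bounded below on the strongly connected graph of $W$. Its unit-time transition matrices are therefore stochastic with entries bounded away from zero. It follows that $p_h-p_k\to0$, and hence that $x(t)-y^*\eta^*(t)^\top\to0$.

The period map is a $C^1$ diffeomorphism from a neighborhood of $\mathcal X$ onto its image, and it fixes $y^*\eta^*(0)^\top$. Along this periodic solution, the row sums of $Z$ are bounded below by a positive constant. So the variational equation has an exponentially growing solution, and the fixed point has a multiplier outside the unit disk.

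By the center-stable manifold theorem [15, Theorem III.7], the points whose forward orbits stay near such a fixed point lie in a $C^1$ disk of positive codimension. Every orbit converging to the fixed point eventually enters this disk. The union of the preimages of the disk is a null set. ∎

Symmetric interactions and constant rates impose further obstructions.

**Proposition 1.**

1. *If $y^*$ is exponentially stable on a network with $W=W^\top$, then $J$ is Hurwitz.*
2. *For every $m\ge1$, some matrix game has an equilibrium that satisfies the spectral condition but is not exponentially stable on any network with constant rates and at most $m$ communities.*

*Proof.* *Part 1.* By Theorem 1 and (2), it suffices to consider an eigenvalue $\mu$ of $J|_{\mathcal T_{\mathcal S}}$. Sum (7) with the weights $\eta_hW_{hk}\eta_k$. Symmetry cancels the first term and leaves
$$\dot y=(\eta^\top W\eta)\,J(y-y^*)+o(E).$$
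Suppose that $\operatorname{Re}\mu\ge0$. Take a complex left eigenvector $\ell$ and a real $v\in\mathcal T_{\mathcal S}$ with $\ell(v)=1$. The solution from $(y^*+sv)\eta^\top$ then satisfies $|\ell(y(T)-y^*)|\ge s-o(s)$. This contradicts exponential stability as before.

*Part 2.* Put $\varepsilon=4^{-m}$, $n=2m+3$ and $\mu_j=j+\mathrm i\varepsilon$ for $j=1,\dots,m+1$. Choose a real matrix $J_0$ with zero row and column sums whose eigenvalues on $\mathcal T$ are the $\mu_j$ and their conjugates. For large $c$, the matrix $A=nJ_0+c\mathbf 1\mathbf 1^\top$ is positive. The barycenter is an equilibrium with Jacobian $J_0|_{\mathcal T}$, so it satisfies the spectral condition.

Suppose it is exponentially stable on a network as in the statement. Start from a stationary density and discard the empty communities. Then (4) is autonomous, and the matrix (8) must be Hurwitz for each $\mu=\mu_j$. Since $d\eta^\top$ has rank one,
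$$\det(sI-Z_0-\mu\,d\eta^\top)=\sum_k(a_k-\mu b_k)s^k=:\chi_\mu(s).$$
Here $a_k$ and $b_k$ are real, $b_k=0$ for $k\ge m$, and not all $b_k$ vanish because $\eta\cdot d>0$.

For $\mu=j$, the matrix (8) is Metzler with positive row sums, so it has an eigenvalue $s_j>0$. Choose $k=k(j)$ to maximize $|b_k|s_j^k$. Then
$$|\chi_{\mu_j}(s_j)|=\varepsilon\Big|\sum_lb_ls_j^l\Big|\le\varepsilon m|b_k|s_j^k.$$
Every root $\zeta$ of $\chi_{\mu_j}$ has negative real part, so $s_j+|\zeta|\le\sqrt2\,|s_j-\zeta|$. Therefore
$$|a_k-\mu_jb_k|s_j^k\le\prod_\zeta(s_j+|\zeta|)\le2^{m/2}|\chi_{\mu_j}(s_j)|.$$
The two bounds give $|a_k/b_k-j|\le m2^{m/2}\varepsilon<1/2$. The $m+1$ indices $k(j)$ are thus distinct, but they all lie in $\{0,\dots,m-1\}$. This is a contradiction. ∎

### B. Stabilization with two communities

We construct networks from idealized sequences of fast movements. A *move* is a limit of maps $x\mapsto xe^Q$, where $Q$ is Metzler with zero row sums. Two kinds are needed.

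- A *mixing* sends $x$ to $y\bar\eta^\top$ for a prescribed density $\bar\eta$. It arises from $Q=\tau(\mathbf 1\bar\eta^\top-I)$ as $\tau\to\infty$.
- A *transfer* sends a prescribed fraction of one community, possibly all of it, to another.

A *schedule* consists of a set of communities, a nonnegative matrix $W$, and a finite sequence of moves and waiting intervals that begins with a mixing. During a waiting interval, (3) runs without migration. Assumption 2 is not imposed on schedules, because Lemma 1 restores it.

After the first mixing, the densities in a schedule depend neither on the game nor on the initial state. The final population state is a $C^1$ function of the initial population state, called the *map* of the schedule. This map fixes every rest point. Schedules can be composed by taking the disjoint union of their communities with a block-diagonal $W$. Schedules with the same $W$ can share their communities.

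In the next lemma, a *family* is either a single game with a rest point, or a compact set of positive matrices with a continuously varying rest point $y^*$.

**Lemma 1.** *Let $P$ and $L$ be the maps of two schedules. Suppose there is $\rho>0$ such that, for every game in a family, $\|DL\|\le1/2$ within distance $\rho$ of $y^*$. Then there is a seasonal network on the communities of these schedules such that, for every game in the family, $y^*$ is exponentially stable and attracts every solution with $\|P(y(0))-y^*\|\le\rho$.*

*The rates can be taken smooth and positive, and any positive interaction matrix close enough to that of the schedules can be used.*

*Proof.* Let $K\ge1$ bound $\|DP\|$ over the family. Put $\rho'=\rho/K$, choose $N$ with $2^{-N}K\le1/4$, and let $\Phi=L^N\circ P$. Then $\|D\Phi\|\le1/4$ within distance $\rho'$ of $y^*$. Moreover, $\|\Phi(y)-y^*\|\le\rho'/4$ whenever $\|P(y)-y^*\|\le\rho$. With a final mixing, the schedule acts on system states by $\Pi_0(x)=\Phi(x\mathbf 1)\bar\eta^\top$.

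Now make three successive approximations.

1. Replace each move by a nearby map $x\mapsto xe^Q$.
2. Implement that map with the rates $Q_{hk}/\tau$ on an interval of length $\tau$. In time rescaled by $\tau$, imitation is a $C^1$ perturbation of size $O(\tau)$.
3. Replace $W$ by a nearby positive matrix, and the rates by smooth positive periodic functions that are close in $L^1$.

Apply continuous dependence to (3) and its variational equation. The resulting period map $\Pi$ can be made arbitrarily $C^1$-close to $\Pi_0$ on $\mathcal X$, uniformly over the family. We may therefore assume that $\|D\Pi\|\le1/2$ on the convex set $\{\Delta\le\rho'\}$. We may also assume that $\Pi(x)$ lies in this set whenever $\|P(x\mathbf 1)-y^*\|\le\rho$.

The solutions from $x$ and from $y^*\eta^\top$ have the same densities at all times. Hence, on $\{\Delta\le\rho'\}$,
$$\Delta(\Pi(x))=\|\Pi(x)-\Pi(y^*\eta^\top)\|\le\Delta(x)/2.$$
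Within one period, $\Delta$ grows by at most a constant factor. ∎

**Theorem 2.** *Let the rest point $y^*$ satisfy the spectral condition. There are smooth positive periodic rates $\nu_{12}(t),\nu_{21}(t)$ such that, for all small $\varepsilon>0$, the point $y^*$ is exponentially stable on the two-community network with*
$$W=\begin{bmatrix}1&1\\ \varepsilon&\varepsilon\end{bmatrix}.$$

In this network everybody samples the whole population uniformly. The communities differ only in how often their members revise.

*Proof.* Take $\varepsilon=0$ and fix $\beta,T>0$. A *season* is a mixing to densities with $\eta_2/\eta_1=\beta/r^*$, followed by a wait of length $T/\eta_1$.

If the season starts from the population state $y_0$, then $x_2=\eta_2y_0$ throughout the wait. By (3),
$$\dot y=\eta_1\,y\circ r(y)-(y-\eta_2y_0)(y\cdot r(y))=\eta_1F(y)+\eta_2\,(y\cdot r(y))\,(y_0-y).$$
In the time variable $\eta_1t$, the linearization at $y=y_0=y^*$ is $\dot z=(J-\beta I)z+\beta z_0$ with $z(0)=z_0$. The map of the season therefore has derivative $f_{\beta,T}(J)$ at $y^*$, where
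$$f_{\beta,T}(\mu)=e^{(\mu-\beta)T}+\beta\int_0^Te^{(\mu-\beta)t}\,dt=e^{-\beta T}\,\frac{\mu e^{\mu T}-\beta e^{\beta T}}{\mu-\beta}.\tag{9}$$
The first expression is a weighted average of the numbers $e^{\mu t}$, $0<t\le T$. Thus $|f_{\beta,T}(\mu)|<1$ whenever $\operatorname{Re}\mu<0$.

Let $\mu$ be an eigenvalue of $J$ with $\operatorname{Re}\mu\ge0$. By the spectral condition it is not real, so after conjugation we may assume that its argument $\theta$ lies in $(0,\pi/2]$. Put $T=(2\pi-\theta)/\operatorname{Im}\mu$. Then $\mu e^{\mu T}$ is a positive real number, so there is a unique $\beta>0$ with
$$\beta e^{\beta T}=\mu e^{\mu T}.\tag{10}$$
For these parameters, $f_{\beta,T}$ vanishes at $\mu$ and $\bar\mu$.

Concatenate one such season for each conjugate pair of eigenvalues with nonnegative real part. If there is no such pair, use one arbitrary season. The derivative of the resulting map at $y^*$ is $f(J)$, where $f$ is the product of the functions (9). Each eigenvalue of $J$ is either a zero of $f$ or satisfies $|f(\mu)|<1$. So $f(J)$ has spectral radius less than one.

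Some iterate $L$ of this map therefore has $\|DL\|\le1/2$ near $y^*$. Apply Lemma 1 with $P$ the identity. ∎

**Corollary 2.1.** *For a rest point of a game with positive $C^1$ rewards, the following are equivalent.*

1. *It satisfies the spectral condition.*
2. *It is exponentially stable on some dynamic community network.*
3. *It is exponentially stable on a seasonal network with two communities.*

### C. Global convergence in matrix games

We now construct both maps required by Lemma 1 for a whole family of games. The first is a common local stabilizer.

**Lemma 2.** *Let $\mathcal K$ be a compact set of positive matrices, with continuously varying rest points $y^*$ that satisfy the spectral condition. There are a three-community schedule with map $L$ and a number $\rho>0$ such that, for every $A\in\mathcal K$, $\|DL\|\le1/2$ within distance $\rho$ of $y^*$.*

*Proof.* We first show that for every $\sigma>0$ there are times $0\le t_1<\dots<t_N$ and convex weights $c_k$ with
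$$\Big\|\sum_kc_ke^{t_kJ_A}\Big\|\le\sigma\qquad\text{for all }A\in\mathcal K.\tag{11}$$
Regard $J=(J_A)$ as an element of the Banach algebra $C(\mathcal K,\operatorname{End}\mathcal T)$. If (11) cannot be achieved for some $\sigma$, the Hahn–Banach theorem gives a bounded linear functional $\psi$ with $\psi(e^{tJ})\ge1$ for all $t\ge0$.

The Laplace transform of $\psi(e^{tJ})$ then has a finite abscissa of convergence $s_0\ge0$. For large real $s$ it equals $\psi((sI-J)^{-1})$. By the spectral condition, this expression is analytic at every point of $[0,\infty)$, so the transform continues analytically across $s_0$. This contradicts Landau's theorem, which states that the abscissa of convergence of the Laplace transform of a nonnegative function is a singular point [16, Chapter II, Theorem 5b]. So (11) holds.

Use three communities with $W_{11}=1$, $W_{32}=1/\varepsilon$ and all other weights zero. Start with everyone in community 1. At time $t_k$, transfer mass $\varepsilon c_k$ to community 2. At time $t_N$, also transfer the remaining players to community 3, and then wait for a time $T$.

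Written in compositions, the equations depend smoothly on $\varepsilon$ up to $\varepsilon=0$. In that limit, community 1 follows the flow $\varphi_t$ of (1), and community 2 acquires the composition $q=\sum_kc_k\varphi_{t_k}(y_0)$. The last wait starts from $\varphi_{t_N}(y_0)$ and follows
$$\dot y=q\circ Ay-y\,(q\cdot Ay).\tag{12}$$

Put $G=\operatorname{diag}(y^*)A$. At $q=y=y^*$, the derivative of the right side of (12) with respect to $y$ is
$$Bz=Gz-y^*\,\mathbf 1^\top Gz-r^*z.$$
The rows of $G$ outside $\mathcal S$ vanish, its block on $\mathcal S$ is positive, and $Gy^*=r^*y^*$. By Perron's theorem, $r^*$ is a simple eigenvalue of $G$ and all other eigenvalues have smaller modulus. The map $B+r^*I$ is the map induced by $G$ on $\mathbb R^n/\mathbb Ry^*\cong\mathcal T$. Hence $B$ is Hurwitz, and by compactness $\|e^{tB}\|\le C_1e^{-\kappa t}$ on $\mathcal K$ for some $C_1,\kappa>0$.

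By (11) and variation of constants, the derivative of the limiting map at $y^*$ has norm at most
$$C_1e^{-\kappa T}\|e^{t_NJ_A}\|+C_2\sigma,$$
where $C_2$ depends only on $\mathcal K$. Choose $\sigma$ small, then $T$ large, then $\varepsilon$ small. This gives $\|DL(y^*)\|\le1/4$ on $\mathcal K$, and uniform continuity supplies $\rho$. ∎

To reach the neighborhood in Lemma 2, we show that migration can make imitators carry out any fixed list of best-response comparisons. Fix $\alpha\ge0$ and $\gamma\in(0,1)$. If the state $z$ has a unique best response $\operatorname{br}(z)$, define
$$\operatorname{rev}(i,z)=\begin{cases}i&\text{if }r_i(z)\ge\max_jr_j(z)-\alpha,\\ \operatorname{br}(z)&\text{otherwise.}\end{cases}$$
A *program* of length $N$ specifies indices $j_k\in\{0,\dots,k-1\}$ for $1\le k\le N$, and probability vectors $w^k$ on $\{0,\dots,k-1\}$ for $1\le k\le N+1$. Given a game $A$ and an input $y_0$, it sets $z_0=y_0$ and $b_0=\operatorname{br}(y_0)$, and then computes
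$$z_k=(1-\gamma)\sum_{j<k}w^k_je_{b_j}+\gamma y_0,\qquad b_k=\operatorname{rev}(b_{j_k},z_k).\tag{13}$$
Its output is $z_{N+1}$.

For $g\in(0,1)$, call $(A,y_0)$ *$g$-clear* if two conditions hold. First, every entry of $y_0$ is at least $g$. Second, for all $i\ne i'$ and $0\le k\le N$, the number $|r_i(z_k)-r_{i'}(z_k)|$ is at distance at least $g$ from both $0$ and $\alpha$.

In the next two lemmas, all entries of the matrices lie in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$.

**Lemma 3.** *For every program, $g\in(0,1)$ and $\sigma>0$, there is a schedule whose map satisfies $\|P(y_0)-z_{N+1}\|\le\sigma$ for all $g$-clear pairs $(A,y_0)$.*

*Proof.* We may assume that $\bar a\sigma\le g/4$.

*The schedule.* Use a reservoir $O$, a hall $H$ and, for each $k=0,\dots,N$, a trial community $U_k$, a memory $M_k$ and an audience $V_k$. Put $\varepsilon_k=3^{-k}\varepsilon$, where $0<\varepsilon<2\gamma/3$. The only nonzero weights are
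$$W_{U_kU_k}=W_{V_kM_k}=1/\varepsilon_k.$$
The waiting times $T,T_0,\dots,T_N$ are chosen below. Put $\theta_k=\frac14e^{-\alpha T_k}$.

The first mixing places mass $\gamma$ in $O$ and mass $1-\gamma$ in $H$. In stage $0$, transfer mass $\varepsilon_0$ from $O$ to $U_0$, wait for a time $T_0$, and transfer $U_0$ to $M_0$. Each stage $k=1,\dots,N$ has two steps.

- (a) Distribute $H$ among the $V_j$ in the proportions $w^k_j$. Wait for a time $T$, and return these players to $H$.
- (b) Transfer mass $(1-\theta_k)\varepsilon_k$ from $M_{j_k}$ and mass $\theta_k\varepsilon_k$ from $O$ to $U_k$. Wait for a time $T_k$, and transfer $U_k$ to $M_k$.

Stage $N+1$ consists of step (a) alone.

Once filled, $M_j$ keeps its composition $q^j$, and its mass stays between $\varepsilon_j/2$ and $\varepsilon_j$. The reservoir keeps the composition $y_0$ and loses mass at most $3\varepsilon/2$. So all transfers are feasible.

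*The parameters.* Put $\delta_j=(4n/g)e^{-gT_j/2}$. Choose $T_N,T_{N-1},\dots,T_0$ in this order, and then $T$ and $\varepsilon$, so that
$$\delta_j\le\theta_k\quad(j<k\le N),\qquad 2\frac{\bar a}{\underline a}\max_j\delta_j+2e^{-\underline aT/2}+3\varepsilon\le\sigma.\tag{14}$$

*The induction.* We claim that $1-q^k_{b_k}\le\delta_k$ for all $k$. Let $k\ge1$ and assume the claim for all $j<k$.

In step (a), let $v$ be the fraction of a nonempty audience $V_j$ that does not play $b_j$. By (4),
$$\dot v\le\omega\,(\bar a\delta_j-\underline av),\qquad\omega=\eta_{M_j}/\varepsilon_j\in[1/2,1].$$
At the end of the wait, $v\le\bar a\delta_j/\underline a+e^{-\underline aT/2}$. By (14), $\|y-z_k\|\le\sigma$ after step (a) and throughout step (b). In particular, each reward stays within $g/4$ of its value at $z_k$ during step (b).

Write $b=b_{j_k}$. Put $\iota_i=1$ for $i\ne b$ and $\iota_b=0$. Since $\delta_{j_k}\le\theta_k$, the initial composition $q$ of $U_k$ satisfies
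$$g/4\le q_ie^{\alpha T_k\iota_i}\le1\qquad\text{for all }i.$$
By clearness and the definition of $\operatorname{rev}$, the action $b_k$ maximizes $r_i(z_k)-\alpha\iota_i$ with a margin of at least $g$. During the wait,
$$\frac d{dt}\log\frac{q_i}{q_{b_k}}=r_i(y)-r_{b_k}(y).$$
Integration gives $q_i/q_{b_k}\le(4/g)e^{-gT_k/2}$ at the end of the wait, for every $i\ne b_k$. This proves the claim for $k$.

For $k=0$ the same integration applies with all $\iota_i=0$, because $U_0$ starts with the composition $y_0$ and $\|y-y_0\|\le3\varepsilon$. Finally, the estimate for step (a) in stage $N+1$ is the assertion of the lemma. ∎

The next lemma gives one program that finds an approximate equilibrium in all games at once. For a *profile* $s\in\mathcal A^m$ of $m$ fictitious players, put
$$z(s)=\frac{1-\gamma}m\sum_{l=1}^me_{s_l}+\gamma y_0.$$

**Lemma 4.** *Let $\alpha>0$ and $m\ge4n\bar a/\alpha$. There is a program with the following property. For every $(A,y_0)$ such that $y_0$ and all the states $z(s)$ have unique best responses, each $z_k$ with $k\ge1$ has the form $z(s)$, and the output $z$ satisfies*
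$$\max_ir_i(z)-z\cdot r(z)\le\alpha+\gamma\bar a.\tag{15}$$

*Proof.* Each such pair defines a map $R$ on profiles by $R(s)_l=\operatorname{rev}(s_l,z(s))$. Call $s$ *settled* if $R(s)=s$. If $s$ is settled, then $z(s)$ satisfies (15).

A *word* is a finite recipe that starts from an input profile and produces new profiles by two operations. One applies $R$ to a specified earlier profile. The other assembles a profile by taking, for each $l$, coordinate $l$ of a specified earlier profile. The value of the word is its last profile. A word can be evaluated for any $R$, and it fixes every profile that is settled for $R$.

Fix $(A,y_0)$ and an input profile. By the second operation, the values of all words form a product set $\mathcal B_1\times\dots\times\mathcal B_m$. By the first, this set is invariant under $R$. We show that it contains a settled profile.

Kakutani's theorem gives probability vectors $\xi_l$ such that each $\xi_l$ is supported on the maximizers of $r_i(\hat z)$ over $i\in\mathcal B_l$, where
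$$\hat z=\frac{1-\gamma}m\sum_l\xi_l+\gamma y_0.$$
By the Shapley–Folkman lemma [17], we may keep the sum and these support constraints while making all but at most $n$ of the $\xi_l$ unit vectors. Round each remaining $\xi_l$ to an action in its support.

The resulting profile $s$ lies in the product set and satisfies $\|z(s)-\hat z\|\le2n/m$. At $z(s)$, therefore, no action in $\mathcal B_l$ beats $s_l$ by more than $4n\bar a/m\le\alpha$. If $R(s)_l\ne s_l$, then $R(s)_l$ would be such an action. So $s$ is settled.

Only finitely many pairs $(R,s)$ arise as $(A,y_0)$ and the input profile vary, because $R$ is a self-map of a finite set. Process these pairs one at a time. For the current pair, evaluate the word built so far, and append a word that takes its value to a settled profile. Pairs processed earlier remain settled. The final word settles every pair.

Apply this word to the profile $(b_0,\dots,b_0)$. Each use of $R$ consists of $m$ instructions of the form (13). Assembling a profile only selects among the indices of earlier instructions. This is the required program. ∎

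Below, subsets of $\mathcal Y$ are measured by normalized Lebesgue measure.

**Theorem 3.** *Let $\mathcal K$ be a compact set of positive $n\times n$ matrices. Suppose that each $A\in\mathcal K$ has a unique Nash equilibrium $y^*_A$, that $y^*_A$ satisfies the spectral condition, and that no two rows of $A$ differ by a multiple of $\mathbf 1^\top$.*

*Then, for every $\delta>0$, there is one seasonal network on which the following holds for every $A\in\mathcal K$. The equilibrium $y^*_A$ is exponentially stable, and it attracts every solution whose initial population state lies outside a set $\mathcal N_A\subset\mathcal Y$ of measure at most $\delta$.*

The initial distribution of the players over the communities is arbitrary.

*Proof.* The Nash correspondence has a closed graph, so uniqueness makes $y^*_A$ continuous in $A$. Let $L$ and $\rho$ be given by Lemma 2. By compactness and uniqueness, we can choose $\alpha,\gamma>0$ so small that (15) implies $\|z-y^*_A\|\le\rho/2$ for all $A\in\mathcal K$. Take the program of Lemma 4.

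Let $\mathcal N_A$ be the set of $y_0$ for which one of the following holds:

- some entry of $y_0$ is less than $g$;
- for some $i\ne i'$ and some $z\in\{y_0\}\cup\{z(s):s\in\mathcal A^m\}$, the difference $r_i(z)-r_{i'}(z)$ is within $g$ of $\{0,\alpha,-\alpha\}$.

There are finitely many such differences, and each is an affine function of $y_0$. By the assumption on the rows and compactness, their gradients along $\mathcal Y$ are bounded away from zero on $\mathcal K$. Hence $\mathcal N_A$ has measure $O(g)$, uniformly in $A$. Fix $g$ so that this measure is at most $\delta$.

If $y_0\notin\mathcal N_A$, then $(A,y_0)$ is $g$-clear and Lemma 4 applies. Lemma 3 with $\sigma=\rho/2$ gives a single schedule with $\|P(y_0)-y^*_A\|\le\rho$ for all these pairs. Lemma 1 completes the proof. ∎

**Remark 1.** Consider a matrix game with a unique Nash equilibrium, a nonsingular Jacobian and no two rows differing by a constant. Theorems 1 and 3 leave two possibilities. If $J$ has no positive eigenvalue, suitable seasonal networks make the equilibrium attract a fraction of initial population states arbitrarily close to one. If $J$ has a positive eigenvalue, the equilibrium attracts only a null set of system states on every seasonal network.

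Uniqueness can be relaxed when the network is designed for one game. Following [18], a nonempty set $\mathcal B\subseteq\mathcal A$ is a *prep set* if every state supported in $\mathcal B$ has a best response in $\mathcal B$. For example, if the best responses to pure states are unique and form one cycle through all actions, then $\mathcal A$ is the only prep set.

**Theorem 4.** *Let $A$ be a positive matrix whose rewards are pairwise distinct at every rational point of $\mathcal Y$, as holds for almost every positive matrix. Let $y^*$ be a rest point that satisfies the spectral condition and whose support is contained in every prep set.*

*Then, for every $\delta>0$, there is a seasonal network on which $y^*$ is exponentially stable and attracts every solution whose initial population state lies outside a set of measure at most $\delta$.*

*Proof.* Define *terms* $\tau:\mathcal A\to\mathcal A$ recursively. The identity is a term. If $\tau_1,\dots,\tau_k$ are terms and $w$ is a rational probability vector, then $i\mapsto\operatorname{br}(\sum_jw_je_{\tau_j(i)})$ is a term. Compositions of terms are again terms.

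For each $i$, let $\mathcal C(i)$ be the set of values of all terms at $i$. It contains the best response to every rational state supported in it. By continuity it is a prep set, so it contains $\mathcal S$.

Fix $i_0\in\mathcal S$. For each action $j$, choose a term $\tau_j$ with $\tau_j(j)=i_0$. Consider the Markov chain that moves from $i$ to $\tau_j(i)$, with $j$ drawn uniformly. Its transition matrix is rational, and it moves to $i_0$ from every state with probability at least $1/n$. Its law therefore converges, from every starting point, to a unique stationary distribution $\pi$, and $\pi$ is rational.

The law after $k$ steps from $i$ is the average of the unit vectors $e_{\tau(i)}$ over the $n^k$ compositions $\tau=\tau_{j_k}\circ\dots\circ\tau_{j_1}$. The best response to this law is thus a term. For large $k$, this term is constant, with value $\operatorname{br}(\pi)$. Since $\mathcal S\subseteq\mathcal C(\operatorname{br}(\pi))$, every action in $\mathcal S$ is the value of a constant term.

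Take $\alpha=0$. Let the program evaluate these constant terms at $b_0$ and combine them with the output weights $y^*_i$. Only finitely many rational states occur in these evaluations as $b_0$ ranges over $\mathcal A$. For small $\gamma$, the perturbation $\gamma y_0$ in (13) therefore changes none of their best responses and leaves all their reward gaps bounded away from zero. The output is $(1-\gamma)y^*+\gamma y_0$.

Take $L$ and $\rho$ from Lemma 2, and require also that $\gamma\le\rho/4$. Inputs on the boundary of $\mathcal Y$ or with tied rewards form a null set. So, for small $g$, all inputs outside a set of measure $\delta$ are $g$-clear. Apply Lemma 3 with $\sigma=\rho/2$, and then Lemma 1. ∎

## IV. Case Studies

We use two facts about a matrix game with an interior equilibrium. Adding a constant to a column of $A$ does not change (1). By (2), $J$ is the map induced by $G=\operatorname{diag}(y^*)A$ on $\mathbb R^n/\mathbb Ry^*$.

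### A. Cyclic competition

Consider any rock–paper–scissors game. After subtracting column constants, it has a zero diagonal and $A_{ij}A_{ji}<0$ for $i\ne j$, with cyclic dominance. Its Nash equilibrium is unique and interior [1, Section 7.7]. In this normalization,
$$\operatorname{tr}G^2=\sum_{i\ne j}y_i^*y_j^*A_{ij}A_{ji}<0.$$
So $G$ has a pair of nonreal eigenvalues, and these are the eigenvalues of $J$. Each difference $r_i-r_j$ vanishes at $y^*$ but not at $e_i$, so it is not constant.

Theorems 2 and 3 therefore apply to all rock–paper–scissors games with positive rewards. This includes those in which the well-mixed population spirals out to the boundary. For local stabilization it is enough to repeat the single season given by (10).

The hypercycle has rewards $r_i(y)=c+k_iy_{i-1}$, with $c,k_i>0$ and cyclic indices. For $n\ge5$ its equilibrium is unstable under (1), and there is a stable periodic orbit [19].

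A best response $i$ requires $y_{i-1}>0$, so the Nash equilibrium is interior and unique. After subtracting $c$, the matrix $G$ is a weighted cyclic permutation. The eigenvalues of $J$ are thus a positive multiple of the $n$-th roots of unity other than $1$. The differences $r_i-r_j$ are not constant, so Theorems 2 and 3 apply for every $n$.

### B. A game that migration cannot rescue

Take four actions, write $\tilde y=(y_1,y_2,y_3)^\top$, and put
$$r_i(y)=10^4+k_i\big(12y_4-(C\tilde y)_i\big)\quad(i\le3),\qquad r_4(y)=10^4,$$
where
$$C=\begin{bmatrix}2&1&9\\9&2&1\\1&9&2\end{bmatrix},\qquad(k_1,k_2,k_3)=(1000,1000,1).$$
This is a positive matrix game. It is obtained from a May–Leonard competition model [1] by slowing down one species.

The barycenter is its only Nash equilibrium. If $y_4=0$, action 4 is the unique best response, so every equilibrium has $y_4>0$. The vector $u=\tilde y/y_4$ must then satisfy $Cu\ge12\cdot\mathbf 1$, with equality on its support. We check the possible supports, using the cyclic symmetry of $C$.

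- The empty support violates the inequality.
- Support $\{1\}$ gives $u_1=6$ and $(Cu)_3=6<12$.
- Support $\{1,2\}$ gives $(Cu)_1<(Cu)_2$, so the two equalities cannot both hold.
- Full support gives $u=\mathbf 1$.

The eigenvalues of $4J$ are those of $-\operatorname{diag}(k)C$. They are the roots of
$$\chi(s)=\det\big(C+s\operatorname{diag}(k)^{-1}\big)=a^2b-9(2a+b)+730,$$
where $a=2+s/1000$ and $b=2+s$. We have $\chi(0)=684$ and $\chi(500)=-695.5$, and the leading coefficient is positive. So $\chi$ has two simple positive roots and one negative root.

In nearby games all equilibria are close to the barycenter. Since $J$ is nonsingular, there is still only one, and its positive eigenvalues persist. By Theorem 1, throughout an open set of four-action games no dynamic community network makes the unique Nash equilibrium exponentially stable. On every seasonal network, almost no solution converges to it.

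## V. Conclusion

Dynamic communities enlarge the set of eigenvalues compatible with exponential stability from the open left half-plane to the whole plane minus the ray $[0,\infty)$. No migration that ignores actions goes further. Two communities with seasonal movement attain this limit, and symmetric interactions give no enlargement at all. For matrix games with a unique equilibrium, under the nondegeneracy conditions of Remark 1, the same ray decides whether seasonal migration can produce convergence from most initial states.

The global constructions are existence results. They use very many communities and widely separated time scales, and they leave an exceptional set whose measure is small but is not shown to be zero. It remains open whether a bounded number of communities suffices for global convergence, and whether the exceptional set can be made null. Two other open cases are global convergence in games with several minimal prep sets, and the possibility that state feedback yields slower than exponential stability when the spectral condition fails.
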